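# From Smoothed Back to Worst-Case Complexity in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortild and Cartis showed that a random Wishart quadratic perturbation gives classical methods a complexity logarithmic in the accuracy $\varepsilon$ on convex and radially monotone functions, and asked about other nonconvex settings. We prove that on general smooth nonconvex functions it gains essentially nothing. In every dimension above $C\log^5(1/\varepsilon)$, under perturbations of inverse polylogarithmic size, the smoothed complexities of Gradient Descent and Cubic Regularized Newton are $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ up to logarithmic factors. Changing the noise does not restore a polynomial bound: the worst-case exponents survive every infinitely smooth perturbation model with polynomially bounded derivatives, including smooth Gaussian random fields. The hard objectives make the method itself measure the perturbation and then enter a valley in which that perturbation is cancelled. We also show that a dimension of order nearly $\log(1/\varepsilon)$ is necessary for the Gradient Descent lower bound under Wishart noise.

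## 1 Introduction

For a nonconvex function $F$, the oracle complexity $\mathbb K^\varepsilon(F)$ of a method is the first index $k$ with $\|\nabla F(x_k)\|\le\varepsilon$. Theory bounds it by a power of $1/\varepsilon$, whereas computations often end with linear or quadratic convergence. A common explanation is that slow instances are finely tuned, so that a little noise would destroy them. This paper tests that explanation.

**Worst-Case Complexity.** Gradient Descent needs $\mathcal O(\varepsilon^{-2})$ iterations, Cubic Regularized Newton needs $\mathcal O(\varepsilon^{-3/2})$ [15], and regularization of order $p$ needs $\mathcal O(\varepsilon^{-(p+1)/p})$ [3]. Cartis, Gould and Toint [5] showed that the first two exponents are sharp for these methods. Lower bounds for all algorithms are known in high dimension [4] and in fixed dimension [9, 17, 19, 20]. In these constructions the gradient along the slow path is of order $\varepsilon$, and the analyses do not address perturbations much larger than $\varepsilon$.

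**Smoothed Complexity.** Spielman and Teng [16] proposed to measure the expected cost on a randomly perturbed adversarial input. Following work on Conjugate Gradient [12], Cortild and Cartis [6] study $\sup_f\mathbb E_W[\mathbb K^\varepsilon(f_W)]$, where

$$f_W(x)=f(x)+\frac{\sigma^2}{2}(x-\tilde x)^TW(x-\tilde x),\qquad W=\frac1mGG^T,\tag{1}$$

and $G$ is an $n\times m$ standard Gaussian matrix with $m>n$. With accuracy measured in function value, they obtain bounds polynomial in $1/\sigma$ and at most logarithmic in $1/\varepsilon$. They assume that $f$ is convex or radially monotone about $\tilde x$, and leave further nonconvex settings open.

The closest negative results known to us are of a different kind. Du et al. [8] show that Gradient Descent can take exponential time from a random starting point, with the objective unperturbed. Michel and Scott [13] prove a superpolynomial smoothed lower bound for a combinatorial local search rule.

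### 1.1 Contribution and Motivation

We prove three results.

- **Wishart perturbations (Section 3.1).** We determine the smoothed complexity of Gradient Descent and Cubic Regularized Newton in model (1), up to logarithmic factors, once $n$ and $1/\sigma$ exceed fixed powers of $\log(1/\varepsilon)$. It equals the worst-case complexity. The lower bound holds for every distribution of small quadratics.
- **Arbitrary smooth perturbations (Section 3.2).** For every fixed $J$, the worst-case exponents persist down to accuracy $\varepsilon=\sigma^J$ under any sufficiently smooth perturbation of size $\sigma$. The perturbation may have infinitely many independent parameters.
- **Low dimension (Section 3.3).** In fixed dimension, perturbation (1) does give Gradient Descent polylogarithmic expected complexity on nonconvex functions. The transition occurs at a dimension polylogarithmic in $1/\varepsilon$.

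**Motivation.** The objective is fixed before the noise is drawn, so it cannot cancel the noise directly. It can, however, contain a tree of valleys whose forks compare a derivative of the noise with a threshold. The position of the iterate records the answers.

The difficulty is that recording an answer moves the iterate. Unless the noise is linear, this changes the quantity being measured by far more than $\varepsilon$. We resolve this with a hierarchy of registers, each of which stores the derivatives needed to predict the effect of writing in the registers below it.

Several ingredients are classical. We use successive approximation and dithering from analog-to-digital conversion, iterative refinement, the Moreau envelope [14], long valleys as obstacles to descent [10, 17], and the Łojasiewicz length argument [1, 11].

**Notation.** Tensors carry the Euclidean operator norm, $\|\cdot\|_\infty$ is the largest absolute entry of an array, and $\mathbb B_R$ is the ball of radius $R$ about $x_0=0$. The class $\mathcal F_p$ consists of the $C^\infty$ functions on $\mathbb R^n$ with $\sup f-\inf f\le1$ and $\|\nabla^jf\|\le1$ for $1\le j\le p+1$. In Section 3 we put $\Lambda=\lceil\log_2(1/\varepsilon)\rceil$. Constants never depend on $n$.

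## 2 Preliminaries

We treat all methods through the following conditions. For $p=1$ they are the descent conditions of Attouch, Bolte and Svaiter [2].

**Definition 1.** Let $p\ge1$ be an integer and $a,b>0$. A sequence $(x_k)$ is a *$(p,a,b)$-descent sequence* for $F$ if, with $\ell_k=\|x_{k+1}-x_k\|$,

$$F(x_k)-F(x_{k+1})\ge a\,\ell_k^{\,p+1},\qquad \|\nabla F(x_{k+1})\|\le b\,\ell_k^{\,p}\qquad(k\ge0).$$

Suppose that $\nabla F$ is $L$-Lipschitz, respectively that $\nabla^2F$ is $L_H$-Lipschitz, and consider

$$x_{k+1}=x_k-\tfrac1L\nabla F(x_k),\tag{GD}$$

$$x_{k+1}\in x_k+\arg\min_s\Big\{\nabla F(x_k)^Ts+\tfrac12s^T\nabla^2F(x_k)s+\tfrac{L_H}6\|s\|^3\Big\}.\tag{CNM}$$

By the descent lemma, (GD) has parameters $(1,L/2,2L)$. By [15, Lemmas 3 and 4], (CNM) has parameters $(2,L_H/12,L_H)$. The definition also covers steps $-B_k^{-1}\nabla F(x_k)$ with $LI\preceq B_k\preceq\bar LI$, and order-$p$ regularization with a fixed, sufficiently large parameter [3].

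**Theorem 2 (Worst-Case Complexity).** Every $(p,a,b)$-descent sequence satisfies

$$\mathbb K^\varepsilon(F)\le1+\frac{F(x_0)-\inf F}{a}\Big(\frac b\varepsilon\Big)^{(p+1)/p}.$$

*Proof.* If $\|\nabla F(x_{k+1})\|>\varepsilon$, then step $k$ decreases $F$ by at least $a(\varepsilon/b)^{(p+1)/p}$. ∎

For Wishart matrices with $m\ge n$, the Gaussian singular value bound [7, Theorem II.13] gives

$$\mathbb P\big(\lambda_{\max}(W)>(2+t)^2\big)\le e^{-mt^2/2}\qquad(t\ge0).\tag{2}$$

For a perturbation $q\in C^r$ with $\|\nabla^2q\|\le1/2$, we write

$$\Psi(P)=\min_x\big\{q(x)+\tfrac12\|x-P\|^2\big\}$$

for its Moreau envelope. The minimizer $x^*(P)$ is unique, $\Psi$ is $C^r$, and $\nabla\Psi(P)=P-x^*(P)=\nabla q(x^*(P))$.

All our lower bounds follow from one construction, which is proved in Appendix A.

**Proposition 3 (Noise-Cancelling Objective).** Fix $p,a,b$ and an integer $r\ge3$. For every sufficiently large integer $\Lambda$ there are numbers $R,H,1/\delta\in[2,\Lambda^{\mathcal O(1)}]$ and $n_*=\mathcal O(\Lambda^{3\cdot2^{r-2}-1})$ with the following property.

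Let $n\ge n_*$ and $\omega\in[2^{-\Lambda},\delta]$. Call $q\in C^r(\mathbb R^n)$ *admissible* if $\|\nabla^2q\|\le\delta$ everywhere and, on $\mathbb B_R$,

$$\|\nabla q\|\le\delta,\qquad\|\nabla^j\Psi\|\le\delta\quad(1\le j<r),\qquad\|\nabla^r\Psi\|\le\omega.$$

There is a random $C^\infty$ function $\bar f$, drawn from a finite family, with $\sup\bar f-\inf\bar f\le1$ and $\|\nabla^j\bar f\|\le H$ for $1\le j\le p+1$, such that the following holds for each admissible $q$ with probability at least $1-1/\Lambda$. For every $\mu\ge1$, every $(p,\mu a,\mu b)$-descent sequence for $\bar f+q$ starting at $0$ stays in $\mathbb B_R$ and satisfies

$$\|\nabla(\bar f+q)(x_k)\|\ge\omega/2\qquad\text{for all }k\le\omega^{-(p+1)/p}/H.$$

The law of $\bar f$ does not depend on $q$. Averaging therefore gives a deterministic hard objective for any distribution of perturbations.

## 3 Smoothed Analysis Results

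### 3.1 Quadratic and Wishart Perturbations

**Theorem 4 (Lower Bound under Quadratic Perturbations).** Fix $p,a,b$. There is a constant $C$ such that, for all sufficiently small $\varepsilon$ and all $n\ge C\Lambda^5$, some finitely supported random $f\in\mathcal F_p$ has the following property. For each quadratic $q$ with $\|\nabla q(0)\|,\|\nabla^2q\|\le\Lambda^{-C}$, with probability at least $1-1/\Lambda$, every $(p,a,b)$-descent sequence satisfies

$$\mathbb K^\varepsilon(f+q)\ge\Lambda^{-C}\varepsilon^{-(p+1)/p}.$$

*Proof.* Apply Proposition 3 with $r=3$ and $\omega=3H\varepsilon$, and put $f=\bar f/H$ and $\bar q=Hq$. The envelope of $\bar q$ has gradient $(I+\nabla^2\bar q)^{-1}\nabla\bar q(P)$. It is therefore quadratic, and $\bar q$ is admissible if $C$ is large.

A $(p,a,b)$-descent sequence for $f+q$ is a $(p,Ha,Hb)$-descent sequence for $\bar f+\bar q$. The gradients of $f+q$ along it have norm at least $\omega/(2H)>\varepsilon$ for all $k\le\omega^{-(p+1)/p}/H$. ∎

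As in [6], we run (GD) on $f_W$ with $L=L_\sigma=1+\sigma^2\lambda_{\max}(W)$, and (CNM) with $L_H=1$.

**Corollary 5 (Smoothed Complexity of (GD) and (CNM)).** There is an absolute constant $C$ such that, for all sufficiently small $\varepsilon$, all $m>n\ge C\Lambda^5$, all $\sigma\le\Lambda^{-C}$ and all $\|\tilde x\|\le1$,

$$\Lambda^{-C}\varepsilon^{-2}\le\sup_{f\in\mathcal F_1}\mathbb E_W\big[\mathbb K^\varepsilon_{\rm GD}(f_W)\big]\le C\varepsilon^{-2},$$

$$\Lambda^{-C}\varepsilon^{-3/2}\le\sup_{f\in\mathcal F_2}\mathbb E_W\big[\mathbb K^\varepsilon_{\rm CNM}(f_W)\big]\le C\varepsilon^{-3/2}.$$

*Proof.* The upper bounds follow from Theorem 2, from (2), and from $f_W(0)-\inf f_W\le L_\sigma$.

With probability at least $1-e^{-m/2}$ we have $\lambda_{\max}(W)\le9$. On this event the perturbation satisfies the hypothesis of Theorem 4, and both methods satisfy Definition 1 with $(a,b)=(1/12,4)$. By Fubini's theorem, some deterministic $f$ makes the lower bound of Theorem 4 hold with probability at least $1-1/\Lambda-e^{-m/2}$ over $W$. ∎

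**Discussion.** The result holds in all sufficiently large dimensions, and so includes the proportional limit considered in [6]. In the smallest permitted dimension it gives $2^{\Omega(n^{1/5})}$ iterations, although $1/\sigma$ and $\log(1/\varepsilon)$ are polynomial in $n$. The slow behaviour occurs with probability tending to one.

### 3.2 Arbitrary Smooth Perturbations

One might attribute Corollary 5 to the rigidity of quadratics. The next theorem assumes only bounds on derivatives.

**Theorem 6 (Lower Bound under Smooth Perturbations).** Fix $p,a,b$ and an integer $J\ge1$, and let $r=(p+2)J$. There is a constant $C$ such that, for all sufficiently small $\sigma$, all $\varepsilon\in[\sigma^J,\sigma]$ and all $n\ge\Lambda^C$, some finitely supported random $f\in\mathcal F_p$ has the following property. For each $q\in C^r$ with $\|\nabla^jq\|\le\sigma$ for $1\le j\le r$, with probability at least $1-1/\Lambda$, every $(p,a,b)$-descent sequence stays in $\mathbb B_{1/2}$ and satisfies

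$$\mathbb K^\varepsilon(f+q)\ge\Lambda^{-C}\,\sigma\,\varepsilon^{-(p+1)/p}.$$

*Proof.* With the notation of Proposition 3, set

$$\tau=(\sigma H)^{1/(p+1)},\qquad\omega=\frac{3\varepsilon\tau}{\sigma},\qquad f(x)=\sigma\bar f(x/\tau),\qquad\bar q(x)=Q(\tau x),\quad Q=q/\sigma.$$

For small $\sigma$ we have $\tau\le\sigma^{1/(p+2)}$, which is below any fixed power of $1/\Lambda$. Hence $f\in\mathcal F_p$ and $2^{-\Lambda}\le\omega\le3\tau\le\delta$.

The envelope of $\bar q$ satisfies $\nabla\Psi(P)=\tau\nabla Q(X(\tau P))$, where $X$ is the inverse of $x\mapsto x+\tau^2\nabla Q(x)$. Since $\|(I+\tau^2\nabla^2Q)^{-1}\|\le2$, repeated differentiation bounds the derivatives of $X$ of orders $1,\dots,r-1$ in terms of $r$ alone. Thus

$$\|\nabla^j\Psi\|\le C_r\tau^j\qquad(1\le j\le r).$$

Moreover $C_r\tau^r\le C_r\sigma^J\le\omega$, because $\tau/\sigma\to\infty$. So $\bar q$ is admissible.

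If $(x_k)$ is a $(p,a,b)$-descent sequence for $f+q$, then $(x_k/\tau)$ is a $(p,Ha,Hb)$-descent sequence for $\bar f+\bar q$. Therefore $\|x_k\|\le\tau R\le1/2$, and $\|\nabla(f+q)(x_k)\|\ge\sigma\omega/(2\tau)>\varepsilon$ for all

$$k\le\omega^{-(p+1)/p}/H=\sigma\,(3H\varepsilon)^{-(p+1)/p}.\qquad∎$$

Call a sequence of random functions $\xi_n\in C^\infty(\mathbb R^n)$ a *smooth noise model* if for every $r$ there is a $c_r$ such that, for all large $n$,

$$\mathbb P\Big(\max_{0\le j\le r}\ \sup_{\mathbb B_2}\|\nabla^j\xi_n\|\le n^{c_r}\Big)\ge\tfrac12.$$

Examples are polynomials of fixed degree with standard Gaussian coefficients and, by Dudley's entropy bound, the Gaussian field with covariance $e^{-\|x-y\|^2/2}$.

**Corollary 7 (No Smooth Noise Model Improves the Exponents).** Let $(\xi_n)$ be a smooth noise model. Consider (GD) with $p=1$ and $L=2$, or (CNM) with $p=2$ and $L_H=2$. There are no constants $c,\eta>0$ such that

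$$\sup_{f\in\mathcal F_p}\mathbb E\big[\mathbb K^\varepsilon(f+\sigma\xi_n)\big]\le(n/\sigma)^c\,\varepsilon^{-(p+1)/p+\eta}$$

for all $n$ and all $\sigma,\varepsilon\in(0,1/2]$. In particular, the smoothed complexity is not polynomial in $n$, $1/\sigma$ and $\log(1/\varepsilon)$.

*Proof.* Choose $J$ with $J\eta>c+1$. Apply Theorem 6 with a small size $\sigma_1$, with $\varepsilon=\sigma_1^J$ and with $n=\lceil\Lambda^C\rceil$.

Let $\chi$ be a smooth radial cutoff that equals $1$ on $\mathbb B_1$ and is supported in $\mathbb B_2$. For $\sigma=\sigma_1n^{-c_r-1}$, the function $q=\sigma\chi\xi_n$ satisfies the hypothesis with probability at least $1/2$. When the conclusion holds, the iterates on $f+q$ stay in $\mathbb B_{1/2}$, so they coincide with those on $f+\sigma\xi_n$.

By averaging, some $f$ has expected complexity at least $\frac14\Lambda^{-C}\sigma_1\varepsilon^{-(p+1)/p}$. The proposed upper bound is $\Lambda^{\mathcal O(1)}\sigma_1^{J\eta-c}\varepsilon^{-(p+1)/p}$, which is smaller as $\sigma_1\to0$. ∎

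**Discussion.** Theorem 6 uses no independence, symmetry or density of the noise. The method may even know $f$ and $q$ completely, provided that its iterates satisfy Definition 1.

### 3.3 Wishart Perturbations in Low Dimension

A volume argument, in the spirit of the quantitative Sard theorem [18], shows that the dimension in Corollary 5 has to grow.

**Theorem 8 (Smoothed Complexity of (GD) in Low Dimension).** There is an absolute constant $C$ such that, for $m>n\ge1$, $\sigma\le1$, $\varepsilon\le1/2$ and $\|\tilde x\|\le1$,

$$\sup_{f\in\mathcal F_1}\mathbb E_W\big[\mathbb K^\varepsilon_{\rm GD}(f_W)\big]\le(Cm\Lambda/\sigma^2)^{n+2}.$$

*Proof.* By Theorem 2 and (2), the event $L_\sigma>C'\Lambda$ contributes $\mathcal O(1)$ for a suitable $C'$. Work on its complement. Step $k$ decreases $f_W$ by at least $\|\nabla f_W(x_k)\|^2/(2L_\sigma)$. Hence all gradients along the run are $\mathcal O(\Lambda)$, and the path before termination has length $\mathcal O(\Lambda/\varepsilon)$.

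For each of the $\mathcal O(\Lambda)$ relevant values $\eta=2^i\varepsilon$, let $K_\eta$ count the iterates before termination whose gradient norm lies in $(\eta,2\eta]$. The balls of radius $\eta/L_\sigma$ about these iterates lie in

$$E_\eta=\{x:\|\nabla f_W(x)\|\le3\eta,\ \|x-\tilde x\|\le\varrho\},\qquad\varrho=\mathcal O(\Lambda/\varepsilon).$$

On each ball, $f_W$ is within $3\eta^2/L_\sigma$ of its central value. The central values are at least $\eta^2/(2L_\sigma)$ apart, so no point lies in more than 13 balls. With $v_n\le6$ the volume of the unit ball, we get $K_\eta\le13(L_\sigma/\eta)^n\operatorname{vol}(E_\eta)/v_n$.

The vector $mWe_1$ has first entry $t\sim\chi^2_m$. Given $t$, its other entries are independent $N(0,t)$. Its density is therefore at most

$$\frac{t^{(m-n-1)/2}e^{-t/2}}{2^{m/2}\Gamma(m/2)}\le1.$$

Rotation invariance gives $\mathbb P(x\in E_\eta)\le v_n\big(3m\eta/(\sigma^2\|x-\tilde x\|)\big)^n$. Integrating over $\eta\le\|x-\tilde x\|\le\varrho$ yields

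$$\mathbb E[\operatorname{vol}(E_\eta)]/v_n\le\eta^n+6n(3m\eta/\sigma^2)^n\log(\varrho/\eta).$$

Summing over $\eta$ proves the claim. ∎

**Discussion.** Let $1/\sigma$ be a large fixed power of $\Lambda$ and let $m=2n$. The smoothed complexity of (GD) is then $\varepsilon^{-o(1)}$ for $n=o(\Lambda/\log\Lambda)$, and $\varepsilon^{-2+o(1)}$ for $n\ge C\Lambda^5$.

## 4 Conclusion

The worst-case behaviour of the classical nonconvex descent methods survives smooth noise much larger than the target accuracy, once the dimension is polylogarithmic. Guarantees such as those of [6] therefore require structural assumptions on the objective, and cannot follow from the randomness of a smooth perturbation alone.

**Outlook.** Our lower bounds do not cover momentum or other nonmonotone methods. For noise of fixed finite smoothness, Theorem 6 reaches only a fixed power of $\sigma$. It also remains to locate the critical dimension between $\Lambda/\log\Lambda$ and $\Lambda^5$, and to decide whether $\sigma$ can be independent of $\varepsilon$ in Corollary 5.

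## Appendix A Proof of Proposition 3

We first design a decision tree that measures the perturbation. We then realize the tree as a smooth function, and finally show that every descent sequence follows it. The notation $o(1)$ refers to $\Lambda\to\infty$, uniformly in $n,\omega,q,\mu$ and the sequence.

### A.1 Measuring the Perturbation

Put $d=r-2$ and $Y=\mathbb R^{2\Lambda+2}$. Introduce coordinate spaces $Z_0,\dots,Z_d$, called *registers*, and define recursively

$$N_0=\Lambda\dim Y,\qquad\dim Z_j=2N_j,\qquad V_j=Y\oplus Z_0\oplus\dots\oplus Z_j,$$

$$n_j=\dim V_j,\qquad N_{j+1}=2\Lambda n_jN_j.$$

Then $N_j,n_j=\mathcal O(\Lambda^{3\cdot2^j-1})$. Further set

$$N=\sum_{j=0}^dN_j,\quad A=4N,\quad R_0=3,\quad B_j=24An_jR_j,\quad R_{j+1}=R_j+B_j+2,$$

$$Q_j=\{v\in V_j:\|v\|_\infty\le R_j\},\qquad R=4n_dR_d,\qquad n_*=2n_d+2.$$

All these numbers are $\Lambda^{\mathcal O(1)}$ and do not depend on $\delta$ or $\omega$. We regard $V_d$ as a coordinate subspace of $\mathbb R^n$.

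A *program* assigns a point $P_u\in V_d$ to every word $u$ over $\{1,2\}$ of length at most $N$. Each internal word also has a coordinate vector $e_u$ of $Y$ and a univariate polynomial $\theta_u$. Each leaf has a polynomial map $\Pi_u:Y\to Y$. All degrees are at most $d$.

The *run* on $\Psi$ starts at the empty word. At $u$ it considers

$$\phi_u(s)=\partial_{e_u}\Psi(P_u+se_u)-\theta_u(s),$$

and appends the letter $1$ if $\phi_u(0)<0$ and the letter $2$ otherwise. We call this a *comparison*.

**Lemma 9.** There are a constant $C_1=C_1(r)\ge0$ and a finitely supported random program with the following properties.

(i) The $P_u$ are integer points of $Q_d$ with pairwise distinct register parts, and $P_\emptyset=0$.

(ii) For each admissible $q$, the run *succeeds* with probability at least $1-1/\Lambda$. Success means that every comparison satisfies

$$|\phi_u(s)|\ge\omega,\qquad|\theta_u(s)|\le\Lambda^{C_1}\delta\qquad(|s|\le1),\tag{3}$$

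and that the final leaf satisfies

$$\|\Pi_u(y)-\nabla_Y\Psi(P_u+y)\|\le\beta:=\Lambda^{C_1}\omega\qquad(y\in Y,\ \|y\|_\infty\le3).\tag{4}$$

*Proof.* **Memory.** Each register holds a word over $\{1,2\}$, padded with zeros. The current position is the vector of register contents plus certain *probes*, which are coordinate vectors multiplied by some $B_j$.

Each new letter is appended to $Z_0$. The only other register operation moves the whole content of $Z_j$ to the end of the content of $Z_{j+1}$. Since $3$ divides every $B_j$, the position modulo $3$ determines the register contents. Reading them from $Z_d$ down to $Z_0$ recovers the history $u$. This gives the distinctness in (i).

**The reading procedure.** Define arrays of partial derivatives by

$$T_0=\nabla_Y\Psi,\qquad T_{j+1}=(\partial_eT_j)_e,$$

where $e$ ranges over the coordinate vectors of $V_j$. On $Q_d$, admissibility gives $\|T_j\|_\infty\le\delta$ for $j\le d$, and $\|T_{d+1}\|_\infty\le\omega$.

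We construct procedures $\mathrm{Read}_j(P,M,\nu)$. Here $P$ is the current position, with $Z_0,\dots,Z_{j-1}$ empty and $Z_j$ at most half full. The tolerance $\nu\ge\omega$ and the polynomial $M$ come with the promise

$$\|T_j(P+v)-T_j(P)-M(v)\|_\infty\le\nu\qquad(v\in Q_j).\tag{5}$$

Thus the increments of $T_j$ are known, while its value is not. The procedure makes exactly $N_j$ comparisons and stays in $P+Q_j$. Its only net effect on the position is to append its $N_j$ letters to $Z_j$. It returns an array $c$ with

$$\|c-T_j(P)\|_\infty\le A\nu,\tag{6}$$

provided that all its searches are good in the sense defined next.

**Level $0$.** For each coordinate $i$ of $Y$, draw a fresh uniform $\xi\in\{0,\dots,A-1\}$ and form the grid $\nu(\xi+A\mathbb Z)$. Fewer than $2^\Lambda$ grid points lie in $[-\delta-A\nu,\delta+A\nu]$. Perform a binary search among them for $T_0(P)_i$, repeating the last test if necessary to make exactly $\Lambda$ comparisons. To test a grid point $z$ at the current position $P+v$, use

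$$e_u=e_i,\qquad\theta_u(s)=z+M(v+se_i)_i.$$

By (5), $\phi_u(s)$ is within $\nu$ of $T_0(P)_i-z$ for $|s|\le1$.

Call the search *good* if $T_0(P)_i$ is at distance at least $2\nu$ from the grid. Conditionally on the past, this fails with probability at most $4/A$. In a good search, every comparison has $|\phi_u|\ge\nu\ge\omega$ and returns the correct sign. We output an endpoint of the grid cell found, which gives (6). We also have $|\theta_u|\le3\delta+(A+1)\nu$.

**From level $j$ to level $j+1$.** The procedure $\mathrm{Read}_{j+1}(P,M,\nu)$ maintains an estimate $c=(c_e)_e$ of $T_{j+1}(P)$, initially zero. For $v\in V_j$ and $P_1,P_1+v\in P+Q_{j+1}$, define the predicted increment

$$I(P_1,v)=\int_0^1\sum_ev_e\big(c+M(P_1+tv-P)\big)_e\,dt.$$

The promise (5) at level $j+1$ gives

$$\Big\|T_j(P_1+v)-T_j(P_1)-I(P_1,v)-\sum_ev_e\big(T_{j+1}(P)-c\big)_e\Big\|_\infty\le\nu\|v\|_1.\tag{7}$$

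Consequently, if $\|c-T_{j+1}(P)\|_\infty\le\eta$ with $\eta\ge\nu$, then $I(P_1,\cdot)$ satisfies the level-$j$ promise with tolerance $\nu'=2\eta n_jR_j$.

We perform rounds $i=0,\dots,\Lambda-1$, using $\eta=\eta_i=2\nu+2^{-i}\delta$ in round $i$. Each round executes the following steps for every coordinate vector $e$ of $V_j$.

1. At the current position $P_1$, compute $c^1=\mathrm{Read}_j(P_1,I(P_1,\cdot),\nu')$. The position becomes $P_1+w$, with $w\in Z_j$ and $\|w\|_\infty\le2$.
2. Add the probe $B_je$, reaching $P_2=P_1+w+B_je$. Compute $c^2=\mathrm{Read}_j(P_2,I(P_2,\cdot),\nu')$.
3. Add $\big(c^2-c^1-I(P_1,w+B_je)\big)/B_j$ to $c_e$.
4. Remove the probe and move the content of $Z_j$ to $Z_{j+1}$.

By (6) and (7), the error in the updated $c_e$ is at most

$$\nu+\frac{2A\nu'+(\eta_i+\nu)\|w\|_1}{B_j}\le\nu+\frac{3A\nu'}{B_j}=\nu+\frac{\eta_i}4\le\eta_{i+1}.$$

By induction, the error of $c$ is at most $\eta_i$ throughout round $i$. The final error is at most $\eta_\Lambda\le3\nu$, which proves (6). The number of comparisons is $2\Lambda n_jN_j=N_{j+1}$, and all boxes used lie in $P+Q_{j+1}$.

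**The program.** Start with $\mathrm{Read}_d(0,0,n_dR_d\omega)$. Its promise holds because $\|T_{d+1}\|_\infty\le\omega$. Then make one outermost call at each level $j=d-1,\dots,0$, as follows. When the outermost call $\mathrm{Read}_{j+1}(P,M,\nu)$ returns $c$ at position $P_1$, call

$$\mathrm{Read}_j\big(P_1,\ I(P_1,\cdot),\ 2A\nu n_jR_j\big).$$

Its promise follows from (6) and (7). When the last call $\mathrm{Read}_0(P,M,\nu)$ returns $c$ at position $P+w$, set $\Pi_u(y)=c+M(w+y)$.

The polynomials at level $j$ have degree at most $d-j$. All tolerances lie between $\omega$ and $\Lambda^{\mathcal O(1)}\delta$, and those of the outermost calls are at most $\Lambda^{\mathcal O(1)}\omega$. Hence (3) and (4) hold if every search is good. There are $N/\Lambda$ searches, so this fails with probability at most $4N/(A\Lambda)=1/\Lambda$. ∎

### A.2 The Objective

Put $\kappa=1/(\Lambda NR)$, $\delta=\kappa/(20R\Lambda^{C_1})$ and $S=\kappa/\beta$, so that $20\le S\le2^\Lambda$.

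Fix a realization of the program. At every word that lies on no successful run of any admissible $q$, reset $\theta_u$ or $\Pi_u$ to zero. Successful runs are unaffected. Now $|\theta_u|,\|\Pi_u\|\le\kappa/10$ for every word, on the domains in (3) and (4).

**The tree.** Write the first $n_*$ coordinates as $(P,P',\zeta)\in V_d\times V_d\times\mathbb R^2$. The remaining coordinates vanish on the tree.

For each internal word $u$, draw the *bar* $P_u+[-1,1]e_u$. From its end $P_u+e_u$ draw a route to $P_v$ for $v=u1$, and from $P_u-e_u$ draw one for $v=u2$. A route has seven segments, each changing one block of coordinates:

$$\zeta\to(1,0),\quad P'\to P_v,\quad\zeta\to(1,1),\quad P\to P_v,\quad\zeta\to(0,1),\quad P'\to0,\quad\zeta\to(0,0).$$

At each leaf $v$ attach the *spiral* $P_v+\Gamma([0,S])$, where

$$\Gamma(t)=\big(e^{\mathrm i2^{-j}t/\alpha}-1\big)_{j=0}^{\Lambda}\in\mathbb C^{\Lambda+1}=Y,\qquad\alpha^2=\sum_{j=0}^\Lambda4^{-j}.$$

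This curve has unit speed, bounded derivatives of every order, and $\|\Gamma\|_\infty\le2$. It also satisfies $\|\Gamma(t)-\Gamma(t')\|\ge\frac13\min\{1,|t-t'|\}$. To see this, use $j=0$ if $|t-t'|\le1$, and otherwise an index $j$ with $2^{-j}|t-t'|/\alpha\in[1/2,1]$.

Pieces that meet lie in orthogonal coordinate directions, and pieces that do not meet are at distance at least $1$. Indeed, their $\zeta$-projections are vertices or sides of the unit square, so only pieces whose projections share a vertex need checking.

- At $(1,0)$ these are segments 1–3, on which $P$ is a constant integer vector determining the route.
- At $(1,1)$ they are segments 3–5, on which $P'=P_v$.
- At $(0,1)$ they are segments 5–7, on which $P=P_v$.
- At $(0,0)$ they are segments 1 and 7, bars and spirals. The register part of $P$ is constant on each and determines the word.

Within one route, or at one word, the assertion is immediate.

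Smooth each right-angled corner where two pieces meet end to end, inside a ball of radius $1/10$. We obtain a tree $\mathcal T\subset\mathbb B_{R-2}$ made of smooth unit-speed curves $\gamma_u$, one for each internal word. The curve $\gamma_u$ comprises the bar, both routes and any attached spirals, and $\gamma_u(s)=P_u+se_u$ for $|s|\le4/5$. Its derivatives of each fixed order are bounded by absolute constants. For an absolute $c_0>0$,

$$\|x-x'\|\ge c_0\min\{1,\operatorname{dist}_{\mathcal T}(x,x')\}\qquad(x,x'\in\mathcal T),\tag{8}$$

where $\operatorname{dist}_{\mathcal T}$ is the distance along the tree.

**Heights.** Define a function $h_u$ along $\gamma_u$ by prescribing its slope.

- For $|s|\le3/5$, let $h_u'(s)=-\theta_u(s)$.
- From $|s|=4/5$ to the end of the route, and on the first unit of a spiral, the slope in the direction away from $P_u$ is $-\kappa$.
- At spiral parameter $t\ge2$, the slope in that direction is $-\langle\Pi_v(\Gamma(t)),\Gamma'(t)\rangle-2\beta$.

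In the gaps, take convex combinations of the two adjacent formulas using fixed smooth cutoffs. Set $h_\emptyset(0)=0$. For an internal child $v$ of $u$, write the terminal value of $h_u$ at $P_v$ as $c_v+\kappa^2/2$, and set $h_v(0)=c_v-\kappa$.

We have $|h_u'|\le\kappa$. Since the polynomials have bounded degree, each higher derivative of $h_u$ is $\mathcal O(\kappa)$. Along a spiral, $h_u$ varies by $\mathcal O(\kappa)$: either $\Pi_v=0$, or (4) holds for some admissible perturbation and bounds the integral of $\langle\Pi_v,\Gamma'\rangle$ over any interval by $2\delta R+\beta S$. Routes have length $\mathcal O(R)$. Therefore

$$|h_u|=\mathcal O(NR\kappa)=o(1).$$

**Valleys.** Define

$$f_u(x)=\min_s\big\{h_u(s)+\tfrac12\|x-\gamma_u(s)\|^2\big\}.$$

Let $\rho>0$ be a sufficiently small absolute constant. Suppose that $x$ is within $3\rho$ of $\gamma_u$ and at distance at least $1/10$ from its endpoints. Every minimizer has $\|x-\gamma_u(s)\|\le4\rho$. By (8), all such $s$ lie in an interval of length $\mathcal O(\rho)$, on which the second derivative $h_u''+1-\langle x-\gamma_u,\gamma_u''\rangle$ is at least $1/2$.

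The minimizer $s_u(x)$ is therefore unique and smooth, its derivatives are bounded independently of $n$, and

$$\|\nabla s_u\|\le2,\qquad\nabla f_u(x)=x-\gamma_u(s_u),\qquad h_u'(s_u)=\langle x-\gamma_u(s_u),\gamma_u'(s_u)\rangle.\tag{9}$$

On the $2\rho$-neighbourhood of $\mathcal T$, let $f^\circ$ equal the function $f_u$ of the nearby curve, except in the *junctions* $\|x-P_v\|\le1/5$ at internal words $v\ne\emptyset$.

**Junctions.** Write $x=P_v+se_v+te_\star+x'$. Here $e_\star$ points back along the incoming segment, and $x'$ is orthogonal to $e_v$ and $e_\star$. For $1/10\le t\le1/2$, the incoming valley equals

$$f_{\rm in}(x)=c_v+\kappa t+\tfrac12(s^2+\|x'\|^2).$$

Choose smooth cutoffs with values in $[0,1]$. The cutoff $\chi_1(t)$ is nondecreasing, vanishes for $t\le\kappa$, and equals $1$ for $t\ge2\kappa$. The cutoff $\chi_2(s)$ equals $1$ for $|s|\le1/20$ and vanishes for $|s|\ge1/10$. In the junction set

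$$f^\circ=(1-\chi)f_v+\chi f_{\rm in},\qquad\chi=\chi_1(t)\chi_2(s).$$

This agrees with the adjacent valleys near the boundary of the junction.

Where $\partial_t\chi\ne0$, we have $f_{\rm in}-f_v\ge c_v-h_v(s)-t^2/2\ge\kappa-\kappa/10-2\kappa^2>0$. Hence

$$\partial_tf^\circ=(1-\chi)t+\chi\kappa+(\partial_t\chi)(f_{\rm in}-f_v)\ge\kappa\qquad\text{whenever }t\ge\kappa.\tag{10}$$

For $t<\kappa$ we simply have $f^\circ=f_v$.

**Extension.** To close the free end of each spiral, add to $f^\circ$ a smooth nonnegative function of $s_u(x)$ that vanishes up to spiral parameter $S-3$ and equals $1$ from $S-2$ onward. Throughout the neighbourhood,

$$f^\circ(x)\ge\tfrac12\operatorname{dist}(x,\mathcal T)^2-o(1).\tag{11}$$

Let $\vartheta$ be smooth and nondecreasing, equal to the identity below $\rho^2/8$ and to $\rho^2/4$ above $\rho^2/3$. Put $\bar f=\vartheta\circ f^\circ$ on the neighbourhood, and $\bar f=\rho^2/4$ elsewhere.

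This function is constant near the free ends and, by (11), near the boundary of the neighbourhood. It is therefore $C^\infty$. It satisfies $\bar f(0)\le0$, $-o(1)\le\bar f\le\rho^2/4$, and $\|\nabla^j\bar f\|=\mathcal O(\kappa^{-j})$ for each fixed $j$.

### A.3 Every Descent Sequence Follows the Run

Fix an admissible $q$ whose run succeeds, and normalize $q(0)=0$. Let $F=\bar f+q$, and let $(x_k)$ be a $(p,\mu a,\mu b)$-descent sequence from $0$. We use only the consequences

$$F(x_k)-F(x_{k+1})\ge\max\Big\{a\ell_k^{\,p+1},\ \frac ab\,\ell_k\|\nabla F(x_{k+1})\|\Big\}.\tag{12}$$

**Step 1: Confinement.** We have $F(x_k)\le F(0)\le0$. If $x_k\in\mathbb B_{R-1}$, then (12) and admissibility give

$$a\ell_k^{\,p+1}\le-F(x_{k+1})\le o(1)+\delta(R+\ell_k+\ell_k^2).$$

Since $p\ge1$, this forces $\ell_k=o(1)$. Then $x_{k+1}\in\mathbb B_R$ and $\bar f(x_{k+1})\le\delta R$. By (11), $x_{k+1}$ is within $o(1)$ of $\mathcal T$.

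By induction, all iterates are within $o(1)$ of $\mathcal T$, all steps have length $o(1)$, and $\bar f=f^\circ$ near every iterate. The total decrease of $F$ is $o(1)$. By (8), nearest points of consecutive iterates are at distance $o(1)$ along the tree.

**Step 2: The valley floor.** Put $g_u=h_u+\Psi\circ\gamma_u$. Suppose that $\bar f=f_u$ near $x$, and let $s=s_u(x)$. We claim that

$$0\le F(x)-g_u(s)\le\|\nabla F(x)\|^2,\qquad|g_u'(s)|\le2\|\nabla F(x)\|.\tag{13}$$

The function $\varphi=q+\frac12\|\cdot-\gamma_u(s)\|^2$ is $\frac12$-strongly convex. Its minimum is $\Psi(\gamma_u(s))$, attained at some $x^*$. By (9), $F(x)=h_u(s)+\varphi(x)$ and $\nabla F(x)=\nabla\varphi(x)$, which proves the first part. For the second, (9) and $\nabla\Psi(\gamma_u(s))=\gamma_u(s)-x^*$ give $g_u'(s)=\langle x-x^*,\gamma_u'(s)\rangle$, and $\|x-x^*\|\le2\|\nabla\varphi(x)\|$.

**Step 3: No small gradients along the run.** The *corridor* consists of two parts:

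- the path in $\mathcal T$ from $0$, through the words of the run, to parameter $S/2$ of the final spiral;
- at each comparison of the run, the *stub* formed by the first half-unit of the bar in the direction not chosen.

The floor decreases at rate at least $\omega$ along the path. On a bar this follows from $g_u'=\phi_u$, from (3), and from the rule for choosing the next letter. On a route the slope is at most $-\kappa+\delta$. On the spiral it is at most $-\beta$, by (4). Convex combinations preserve the bound. On a stub, the floor increases away from $P_u$ at rate at least $\omega$.

Consequently, every iterate with a nearest point in the corridor satisfies

$$\|\nabla F(x_k)\|\ge\omega/2.$$

In the part $t\ge\kappa$ of a junction this follows from (10) and $\|\nabla q\|\le\delta$. Everywhere else it follows from (13).

**Step 4: No exit through a stub.** Suppose that the iterates first leave the corridor through a stub of $\gamma_u$. Orient the stub so that $s>0$ on it, and write $s_k=s_u(x_k)$. By Step 1 there are indices $k_0<k_1$ with

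$$s_{k_0}\le0.3,\qquad0.4\le s_{k_1}\le0.5,\qquad\tfrac14\le s_k\le s_{k_1}\quad(k_0\le k\le k_1).$$

These iterates lie outside the junction. Let $E_k=F(x_k)-F(x_{k_1})\ge0$. Since $g_u$ increases on the stub, (13) gives

$$E_k\le F(x_k)-g_u(s_{k_1})\le F(x_k)-g_u(s_k)\le\|\nabla F(x_k)\|^2.$$

If $E_{k+1}>E_k/4$, the second bound in (12) therefore yields

$$\ell_k\le\frac ba\,\frac{E_k-E_{k+1}}{\sqrt{E_{k+1}}}\le\frac{3b}a\big(\sqrt{E_k}-\sqrt{E_{k+1}}\big).$$

Otherwise the first bound yields

$$\ell_k\le(E_k/a)^{1/(p+1)}\le C\big(E_k^{1/(p+1)}-E_{k+1}^{1/(p+1)}\big).$$

Both estimates telescope, and $E_{k_0}=o(1)$. Hence $\sum_{k_0\le k<k_1}\ell_k=o(1)$. By (9), however, this sum is at least $(s_{k_1}-s_{k_0})/2\ge1/20$, a contradiction.

**Step 5: Crossing the spiral.** Let $K$ be the first index at which the iterates leave the corridor. If there is none, Step 3 finishes the proof. Otherwise Step 4 shows that they have crossed half of the spiral. By (9), Hölder's inequality and (12),

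$$\frac S8\le\sum_{k<K}\ell_k\le K^{p/(p+1)}\Big(\sum_{k<K}\ell_k^{\,p+1}\Big)^{1/(p+1)}\le K^{p/(p+1)}a^{-1/(p+1)}.$$

Thus $K\ge a^{1/p}(S/8)^{(p+1)/p}$, where $S=\kappa\Lambda^{-C_1}/\omega$.

Take $H$ to be a sufficiently large fixed power of $\Lambda$. Then $K>\omega^{-(p+1)/p}/H$, and $H$ bounds the first $p+1$ derivatives of $\bar f$. Step 3 applies to all $k<K$, and the run succeeds with probability at least $1-1/\Lambda$ by Lemma 9. This proves Proposition 3. ∎
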